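# Differentiable Convex Reformulations of Convex Multiobjective GSIPs: A Criterion for Strongly Convex Semialgebraic Bodies and Its Failure Under Strict Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible points of a multiobjective generalized semi-infinite program with convex data form a convex set. We ask when nondifferentiable constraint data can be replaced by continuously differentiable, jointly convex data that define the same feasible set and satisfy the Cottle constraint qualification. Any finite number of lower-level variables and constraints is allowed, and the index sets must remain uniformly bounded. Suppose that the infeasible set is the interior of a semialgebraic convex body. If the body is strongly convex, we prove that such a reformulation exists if and only if all its normal cones are polyhedral. This criterion is false for strictly convex bodies. In a sufficiently large dimension, we construct a strictly convex semialgebraic body, with normal cones of dimension at most two, for which no reformulation exists. The obstruction is a rigidity property of finite-rank kernels on the Heisenberg group.

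**Keywords:** Generalized semi-infinite optimization, Multiobjective optimization, Constraint qualification, Lifts of convex sets, Semialgebraic sets.

**2020 Mathematics Subject Classification:** 90C34; 90C29; 52A20; 14P10.

## 1 Introduction

A *multiobjective generalized semi-infinite program* (MGSIP) has the form

$$(P):\quad \min_{x\in S}\ \big(f_1(x),\dots,f_p(x)\big),$$

with feasible set and index set

$$S:=\{x\in\mathbb R^n\mid g(x,y)\ge0,\ \forall y\in Y(x)\},\qquad Y(x):=\{y\in\mathbb R^m\mid h_t(x,y)\le0,\ \forall t\in T\}.$$

Throughout, $T$ is finite and $g,h_t:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are jointly convex. The sets $Y(x)$ may be empty, and they are uniformly bounded when $x$ ranges over a bounded set.

Optimality conditions for continuously differentiable data are given in [10, 18, 19]. A separate theory treats nondifferentiable convex data [11, 12, 17]. In particular, Kanzi and Niknam [12] obtain Karush–Kuhn–Tucker (KKT) conditions for weakly efficient solutions under the Cottle constraint qualification (CCQ) and an additional hypothesis on the marginal function.

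The solutions of $(P)$ depend on the constraint data only through $S$. It is therefore natural to ask when nondifferentiable constraints are needed at all. The kink of an absolute value disappears when one adds a variable. Which other kinks can be removed while joint convexity and CCQ are retained?

The set $\mathbb R^n\setminus S$ is a projection of a convex set, so it is convex. We study the case where it is the interior of a convex body $K$. The question is then whether $K$ has a *smooth lift*: is $K$ the projection of a compact set defined by finitely many convex $C^1$ inequalities with a Slater point? For this, all normal cones of $K$ must be polyhedral. Our two main results concern the converse.

- A **strongly** convex semialgebraic body has a smooth lift if and only if all its normal cones are polyhedral (Theorem 4.4).
- For some $n$, there is a **strictly** convex semialgebraic body in $\mathbb R^n$, each of whose normal cones is generated by at most two vectors, that has no smooth lift in any finite dimension (Theorem 5.3).

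The closest earlier work concerns conic lifts. Gouveia, Parrilo and Thomas [7] describe them through factorizations of slack functions, and we adopt this viewpoint. Helton and Nie [8] obtain semidefinite lifts from curvature assumptions, while Scheiderer [16] shows that some convex semialgebraic sets have none. A semidefinite lift need not yield a smooth lift, since its normal cones need not be polyhedral. Conversely, the functions in a smooth lift are not required to be algebraic. Fawzi [6], Averkov [1] and Saunderson [15] exclude various lifts by neighborliness properties of faces. Our counterexample has no such structure: its proper faces are points, and the proper exposed faces of its polar are pairwise disjoint points or segments.

Section 2 collects the tools. Section 3 relates reformulations to lifts and gives the necessary condition. Section 4 proves sufficiency in the strongly convex case, and Section 5 constructs the counterexample.

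## 2 Preliminaries

We use standard convex analysis as in [9]. The Euclidean norm is $|\cdot|$, the supremum norm is $\|\cdot\|$, and $\pi(x,y):=x$. A *convex body* $K$ is a compact convex set with nonempty interior, and $N_K(x)$ is its normal cone at $x$. The body is *strictly convex* if its boundary $\operatorname{bd}K$ contains no segment. It is *strongly convex* if, for some $c>0$,

$$\langle v,x-z\rangle\ge c\,|v|\,|z-x|^2\qquad\text{for all }x,z\in K,\ v\in N_K(x).$$

For differentiable data and $x\in S$, let $\Omega(x)$ consist of all vectors $\alpha\nabla_xg(x,y)+\sum_t\beta_t\nabla_xh_t(x,y)$, where $y\in Y(x)$, $g(x,y)=0$, $\alpha,\beta_t\ge0$, and

$$\alpha+\sum_t\beta_t=1,\qquad \beta_th_t(x,y)=0,\qquad \alpha\nabla_yg(x,y)+\sum_t\beta_t\nabla_yh_t(x,y)=0.$$

For nondifferentiable data, partial subdifferentials replace the gradients. As in [12], *CCQ holds at* $x$ if some vector has a positive inner product with every element of $\Omega(x)$.

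We need three known results.

**Theorem 2.1.**

(i) *(Auerbach's lemma.) A finite-dimensional normed space has a basis of unit vectors $y_i$ such that $\max_i|w_i|\le\|\sum_iw_iy_i\|$ for all coefficients $w_i$.*

(ii) *([4].) A real symmetric $m\times m$ matrix polynomial in one variable, of degree at most $2k$ and positive semidefinite on $\mathbb R$, equals $P^{\top}P$ for a real $2m\times m$ matrix polynomial $P$ of degree at most $k$.*

(iii) *([5].) In a semialgebraic family of finite sets, the cardinalities are bounded. Given finitely many semialgebraic maps on a compact semialgebraic set $X$, there are closed sets $X=X_0\supseteq\dots\supseteq X_q=\emptyset$ such that each $X_i\setminus X_{i+1}$ is a $C^2$ submanifold on which the maps are continuous.*

We pad Auerbach bases with zeros when a prescribed number of elements is convenient.

**Lemma 2.2.** *Let $W_1,\dots,W_L$ be linear spaces of bounded functions, each of dimension at most $M$. Suppose that the members of $W_i$ vanish outside $A_i$, where the sets $A_i$ are pairwise disjoint. Then there is a subspace $W\subseteq\sum_iW_i$ of dimension at most $M$ such that every $f\in W_i$ agrees on $A_i$ with some $\tilde f\in W$ satisfying $\|\tilde f\|\le M\|f\|$.*

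*Proof.* Let $y_{i1},\dots,y_{iM}$ be an Auerbach basis of $W_i$. Let $W$ be spanned by the functions $\sum_iy_{ij}$, $1\le j\le M$, and use the coefficients of $f$ to define $\tilde f$. ■

For $b>a$, put

$$\Lambda(a,b):=\frac{ab}{b-a}=a+\frac{a^2}{b-a}.$$

This function is convex, with partial derivatives $b^2/(b-a)^2$ and $-a^2/(b-a)^2$. Hence, if $f$ is convex and $\psi>f$ is strictly concave, then

$$\Lambda(f,\psi)\ \text{ is convex, and its midpoint inequality is strict at every midpoint where } f\ne0. \tag{1}$$

The next lemma produces convex functions with controlled kinks. Its differentiable case is close to the convex Whitney extension theorem of Azagra and Mudarra [2].

**Lemma 2.3.** *Let $X$ be a nonempty compact subset of a Euclidean space. Let $\mathcal A$ be a nonempty compact convex set of affine functions that are nonnegative on $X$. There is a convex Lipschitz function $G$ with the following properties.*

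(i) *$G\ge-a$ for all $a\in\mathcal A$.*

(ii) *For $\xi\in\operatorname{conv}X$ we have $G(\xi)\le0$, with equality exactly when some $a\in\mathcal A$ vanishes at $\xi$.*

(iii) *Each $\partial G(\xi)$ is a singleton or is contained in $\{-\nabla a\mid a\in\mathcal A,\ a(x)=0\}$ for some $x\in X$.*

*If $X$ and $\mathcal A$ are semialgebraic, so is $G$.*

*Proof.* Let $\Gamma(a):=\min_Xa$, and let $\psi$ be a strictly concave quadratic function that is positive on $\mathcal A$. Put

$$R:=-\Lambda(-\Gamma,\psi)=\frac{\Gamma\psi}{\Gamma+\psi},\qquad G(\xi):=\max_{a\in\mathcal A}\big(R(a)-a(\xi)\big).$$

We have $0\le R\le\Gamma$, and $R=\Gamma$ only where $\Gamma=0$. This gives (i) and (ii).

By (1), the maximizers form a convex set, and $\partial G(\xi)$ consists of their negative gradients. Suppose that there are several maximizers, and let $a$ be in the relative interior of this set. Then $\Gamma(a)=0$ by (1), so $a(x)=0$ for some $x\in X$. All maximizers are nonnegative at $x$, so all of them vanish there. This proves (iii). The last assertion follows from the formula for $G$. ■

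## 3 Necessary Conditions

**Definition 3.1.** Let $K\subseteq\mathbb R^n$ be a convex body.

- A *smooth lift* of $K$ is a compact set $Z=\{\zeta\in\mathbb R^n\times\mathbb R^m\mid h_t(\zeta)\le0,\ t\in T\}$ with $\pi(Z)=K$. Here $m$ and $T$ are finite, the $h_t$ are convex and $C^1$, and all $h_t$ are negative at some common point.
- A *differentiable reformulation* of $(P)$ is a problem of the same form, with the same objectives and feasible set, whose constraint data are jointly convex and $C^1$ and satisfy CCQ at every feasible point. The dimension $m$ and the set $T$ may change.

The Slater point is essential, since every convex body is described by the $C^1$ inequality $\operatorname{dist}(x,K)^2\le0$.

**Theorem 3.2.** *Suppose that $S=\mathbb R^n\setminus\operatorname{int}K$ for a convex body $K$. Then $(P)$ has a differentiable reformulation if and only if $K$ has a smooth lift.*

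*Proof.* Let $g,h_t$ be the data of a differentiable reformulation, and let $Z:=\{g\le0,\ h_t\le0\ \forall t\}$. The points of $Z$ with $g<0$ project onto $\operatorname{int}K$, and they are dense in $Z$ by convexity. Since $Y$ is uniformly bounded on $K$, the set $Z$ is compact and $\pi(Z)=K$.

Take $(x,y)\in Z$ with $x\in\operatorname{bd}K$. Then $x\in S$ and $g(x,y)=0$. If there were no Slater point, $(x,y)$ would minimize $\max\{g,\max_th_t\}$. A convex combination of the active gradients would then vanish. This gives $0\in\Omega(x)$, contrary to CCQ.

Conversely, take a smooth lift with Slater point $(x^\circ,y^\circ)$. Use the lower-level variables $(y,\tau)$, the function $g:=\tau$, and the constraints

$$h_t(x,y)-\tau\le0\quad(t\in T),\qquad \tau-1\le0.$$

All sublevel sets of $\max_th_t$ are compact, so the index sets are uniformly bounded. The infeasible set is $\pi\{\max_th_t<0\}=\operatorname{int}K$.

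Every element of $\Omega(x)$ has the form $v=\sum_t\beta_t\nabla_xh_t(x,y)$, where $\sum_t\beta_t=\frac12$, $\beta_th_t(x,y)=0$ and $\sum_t\beta_t\nabla_yh_t(x,y)=0$. Convexity gives

$$\langle v,x^\circ-x\rangle\le\sum_t\beta_th_t(x^\circ,y^\circ)<0.$$

Thus CCQ holds with the vector $x-x^\circ$. ■

The following necessary condition is standard.

**Theorem 3.3.** *If $K$ has a smooth lift, then all its normal cones are polyhedral.*

*Proof.* For $(x,y)\in Z$ we have $N_K(x)=\{v\mid(v,0)\in N_Z(x,y)\}$. By the Slater condition, $N_Z(x,y)$ is generated by the finitely many active gradients. ■

## 4 Sufficient Conditions

Translate $K$ so that $0\in\operatorname{int}K$, and put $X:=\operatorname{bd}K$. The *slack functions* at $x\in X$ form the set

$$\mathcal S(x):=\{\,1-\langle v,\cdot\rangle\mid v\in N_K(x),\ \langle v,x\rangle=1\,\}.$$

The graph of $\mathcal S$ is compact.

**Definition 4.1.** The body $K$ has the *stratified polyhedral property* (SPP) if there are an integer $N$ and closed sets $X=X_0\supseteq\dots\supseteq X_q=\emptyset$ such that each *stratum* $E=X_i\setminus X_{i+1}$ is a $C^2$ submanifold of $\mathbb R^n$ and

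$$\mathcal S(x)=\operatorname{conv}\{s_{x,1},\dots,s_{x,N}\}\qquad(x\in E),$$

with $s_{x,j}$ depending continuously on $x\in E$.

In the next two lemmas, $K$ is strongly convex and has SPP. Fix $c>0$ with

$$s(z)\ge c|z-x|^2\qquad\text{for all }x,z\in X,\ s\in\mathcal S(x). \tag{2}$$

We first make the functions $s_{x,j}$ coincide near $x$ by arbitrarily small corrections. The point is that the corrections lie in a space of bounded dimension. The proof folds linear forms, a device reminiscent of [3].

**Lemma 4.2.** *There is an integer $M$, depending only on $n$ and $N$, with the following property. Let $C$ be a compact subset of a stratum $E$, and let $\eta>0$. Then there are $r>0$ and a linear space $W\subseteq C^2(\mathbb R^n)$ of dimension at most $M$, whose members vanish at distance more than $\eta$ from $C$, such that for each $x\in C$ some $b_1,\dots,b_N\in W$ satisfy $\|b_j\|\le\eta$ and, for all $j,l$,*

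$$s_{x,j}-b_j=s_{x,l}-b_l\quad\text{on the ball }B(x,r), \tag{3}$$

$$s_{x,j}-b_j+b_l\ge\tfrac c4|\cdot-x|^2\quad\text{on }X. \tag{4}$$

*Proof.* We first treat sets $C$ inside a small neighborhood of a point $x_0\in E$, and obtain (4) with $c/2$.

*Step 1: coordinates.* Take a $C^2$ diffeomorphism $\Psi=(\xi,\nu)$ of a neighborhood $U$ of $x_0$ onto a product of open balls. Choose it so that $E\cap U=\{\nu=0\}$, $D\Psi(x_0)$ is orthogonal, and $\Psi^{-1}$ is $1.1$-Lipschitz. For $x\in E\cap U$, write

$$\Delta:=\xi-\xi(x),\qquad\sigma_{x,j}(\xi):=s_{x,j}(\Psi^{-1}(\xi,0)).$$

The function $\sigma_{x,j}$ attains its minimum $0$ at $\xi(x)$, and its Hessian is continuous in $(x,\xi)$. By (2), after shrinking $U$,

$$\sigma_{x,j}=c|\Delta|^2+Q_j(\Delta)+e_{x,j},\qquad|e_{x,j}|\le\epsilon|\Delta|^2.$$

Here the $Q_j$ are fixed positive semidefinite quadratic forms, and $\epsilon>0$ is specified in Step 3. All $e_{x,j}$ lie in one space $F$ of $C^2$ functions, of dimension bounded in terms of $n$. Let $C\subseteq E\cap U$ be compact, and let $\ell>0$ be small.

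*Step 2: the quadratic forms.* Fix a smooth, $1$-Lipschitz, $4$-periodic function $\phi$ with $\phi'=1$ on $[-\frac34,\frac34]$. Write $Q_j$ as a sum of at most $n$ squares $\lambda(\Delta)^2$ of linear forms. For each $\lambda$, choose $i\in\{0,1,2,3\}$ such that $\lambda(\xi(x))/\ell-i$ is within $\frac12$ of $4\mathbb Z$. Replace $\lambda(\Delta)^2$ by

$$\ell^2\big(\phi(\lambda(\xi)/\ell-i)-\phi(\lambda(\xi(x))/\ell-i)\big)^2.$$

The resulting function $\widetilde Q_j$ satisfies $0\le\widetilde Q_j\le Q_j(\Delta)$ and $\|\widetilde Q_j\|=O(\ell^2)$. It equals $Q_j(\Delta)$ for small $\Delta$, uniformly in $x$. As $x$ varies, these functions span a space of dimension at most $8nN+1$.

*Step 3: the remainders.* Consider the closed grid cubes of side $\ell$ that meet $\xi(C)$. For each cube take a smooth cutoff with values in $[0,1]$, equal to $1$ within distance $\ell/4$ of the cube and to $0$ beyond distance $\ell/3$. Classify the cubes by the parities of their grid coordinates. Within one class the cutoffs have disjoint supports.

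In each class, apply Lemma 2.2 to the products of $F$ with these cutoffs, and add the resulting spaces. The sum has dimension bounded in terms of $n$. For each $x\in C$, it contains a function $\tilde e_j$ that equals $e_{x,j}$ for $|\Delta|\le\ell/4$ and has norm at most $\epsilon\ell^2$ times a constant depending only on $n$. Thus

$$|\tilde e_j|\le C_n\epsilon|\Delta|^2$$

everywhere, where $C_n$ depends only on $n$. In Step 1 we take $\epsilon$ with $(2C_n+1)\epsilon\le c/4$.

Put $d_j:=\widetilde Q_j+\tilde e_j$. For some $r'>0$ independent of $x\in C$, we obtain

$$\sigma_{x,j}-d_j=c|\Delta|^2\ \text{ for }|\Delta|\le r',\qquad\sigma_{x,j}-d_j+d_l\ge\tfrac{3c}4|\Delta|^2\ \text{ throughout the chart}. \tag{5}$$

*Step 4: extension off the stratum.* Take a smooth cutoff $0\le\theta\le1$ that equals $1$ near $C$. Let it have compact support in $U\cap\{|\nu|<\delta\}$, within distance $\eta$ of $C$. Define

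$$b_j:=\theta\cdot\big(s_{x,j}-\sigma_{x,j}\circ\xi+d_j\circ\xi\big).$$

These functions lie in a space of dimension bounded in terms of $n$ and $N$, and $\|b_j\|=O(\delta+\ell^2)$. The first part of (5) gives (3). Moreover,

$$s_{x,j}-b_j+b_l=(1-\theta)s_{x,j}+\theta\big[s_{x,l}+(\sigma_{x,j}-d_j)-(\sigma_{x,l}-d_l)\big].$$

For $|\Delta|\le r'$, the bracket equals $s_{x,l}$, and (2) applies. At a point $z\in\operatorname{supp}\theta$ with $|\Delta|>r'$, the bracket is at least $\frac{3c}4|\Delta|^2-O(\delta)$, while $|z-x|^2\le1.21(|\Delta|^2+\delta^2)$. Choosing first $\ell$ and then $\delta$ small gives $\|b_j\|\le\eta$ and (4) with $c/2$.

*Step 5: arbitrary $C$.* Cut $C$ by a grid of closed cubes of side $\ell_0$, so fine that the local result applies to every piece. Let $M_0$ be its dimension bound, and apply it with $\eta'<\ell_0/3$ in place of $\eta$. Combine the spaces in each of the $2^n$ parity classes by Lemma 2.2, and add the results.

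This changes each $b_j$ by at most $M_0\eta'$, and only at distance at least $\ell_0/2$ from $x$. For small $\eta'$ and $r$, all assertions follow with $M=2^nM_0$. ■

A *branch of level $i$* is a pair $(D,a)$, where $D$ is relatively closed in $X\setminus X_i$ and $x\mapsto a_x$ is a continuous map from $D$ into a finite-dimensional subspace of $C(X)$, such that:

- (a) $a_x(x)=0$ and $a_x\ge c'|\cdot-x|^2$ on $X$, with $c'>0$ independent of $x$;
- (b) $\operatorname{dist}(a_x,\mathcal S(\bar x))\to0$ whenever $x\in D$ tends to a point $\bar x\in X_i$.

The next proof uses Lemma 4.2 infinitely often. To keep the dimension finite, we add functions at widely separated scales, as in Kolmogorov's superposition theorem [13].

**Lemma 4.3.** *For each $i\le q$ there are finitely many branches of level $i$ such that, for every $x\in X\setminus X_i$, some member of $\mathcal S(x)$ is a convex combination of the functions $a_x$ of the branches containing $x$.*

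*Proof.* For $i=0$ there is nothing to prove. Assume the statement for $i$, and let $E:=X_i\setminus X_{i+1}$, which we may suppose nonempty. The pair $(E,\ x\mapsto s_{x,1})$ is a branch of level $i+1$ and accounts for the points of $E$.

Fix a branch $(D,a)$ of level $i$, with $c'\le c/32$. It suffices to construct finitely many branches of level $i+1$ whose functions at each $x\in D$ have $a_x$ in their convex hull.

*Step 1: scales.* Exhaust $E$ by nonempty compact sets $C_k$, each contained in the interior of $C_{k+1}$ relative to $E$. We will choose numbers $\delta_k>0$, and put

$$U_k:=\{x\in X\mid\operatorname{dist}(x,C_k)\le\delta_k\},\qquad A_k:=\{x\in U_k\mid\operatorname{dist}(x,C_{k+1})\ge\delta_{k+1}\}.$$

We require $U_k\cap X_i\subseteq C_{k+1}$, so that the compact set $A_k$ misses $X_i$. At stage $k$, make the following choices in order.

1. Choose $0<\rho_k\le1/k$ with $\operatorname{dist}(A_l,X_i)>2\rho_k$ for all $l\le k-2$. Put $\kappa_k:=2^{-k}\rho_k^2$.
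2. Let $L_k\ge1$ bound the sum of the Hessian norms of all components of $y^1,\dots,y^{k-1}$. Choose $0<\eta_k\le\rho_k$ with $2L_kM\eta_k/\kappa_k\le c'/(4k)$.
3. Apply Lemma 4.2 to $C_k$ and $\eta_k$, obtaining $W_k$ and $r_k\le1/k$. Let $y^k:\mathbb R^n\to\mathbb R^M$ list an Auerbach basis of $W_k$.
4. Choose $0<\delta_k\le\rho_k$ so small that $U_k\cap X_i\subseteq C_{k+1}$, and that every $x\in D\cap U_k$ admits $x'\in C_k$ and convex weights $\mu_l$ with
$$|x-x'|<r_k,\qquad\Big\|a_x-\sum_l\mu_ls_{x',l}\Big\|<\frac{c\,r_k^2}8. \tag{6}$$

The norm in (6) is taken on $X$. The last choice is possible by (b) and the compactness of $C_k$.

*Step 2: merging the spaces.* For $\iota\in\{0,1\}$, define the continuous map

$$\bar y^{\,\iota}:=\sum_{k\equiv\iota\ (\mathrm{mod}\ 2)}\kappa_ky^k.$$

Let $k\equiv\iota$, $x\in A_k$, and $b=\langle w,y^k\rangle$ with $\|b\|\le\eta_k$ and $|w|_1\le M\eta_k$. Let $b^x$ be $\langle w,\bar y^{\,\iota}\rangle/\kappa_k$ minus the first-order Taylor polynomial at $x$ of the part of this sum with indices $l<k$.

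If $l\ge k+2$ and $y^l(z)\ne0$, then $|z-x|\ge\rho_l$, so $\kappa_l\le2^{-l}|z-x|^2$. Combining this with Taylor's formula for the indices $l<k$, we get

$$|b^x(z)-b(z)|\le\frac{M\eta_k}{\kappa_k}(L_k+1)|z-x|^2\le\frac{c'}{4k}|z-x|^2. \tag{7}$$

The function $b^x$ depends continuously on $x$. For all $k$, it lies in the span of the affine functions and the $2M$ components of $\bar y^{\,0},\bar y^{\,1}$.

*Step 3: splitting $a_x$.* Cut the compact set $D\cap A_k$ by a grid of closed cubes, so fine that on each piece (6) holds with a single choice of $x'$ and $\mu$. Take $b_1,\dots,b_N\in W_k$ for $x'$ from Lemma 4.2. For $x$ in the piece, put

$$a_x^j:=a_x+(s_{x',j}-b_j^x)-\sum_l\mu_l(s_{x',l}-b_l^x).$$

Then $\sum_j\mu_ja^j_x=a_x$.

Consider the same expression with each $b_l^x$ replaced by $b_l$. By (3), it equals $a_x$ on $X\cap B(x',r_k)$, which contains $x$. At the other points $z\in X$, (4) and (6) bound it below by

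$$\tfrac c4|z-x'|^2-\tfrac c8r_k^2\ \ge\ \tfrac c8|z-x'|^2\ \ge\ \tfrac c{32}|z-x|^2.$$

By (7), $a_x^j$ therefore satisfies (a) with the constant $c'/2$. Furthermore, uniformly over the pieces,

$$|x-x'|+\|a_x^j-s_{x',j}\|\to0\qquad(k\to\infty). \tag{8}$$

*Step 4: the new branches.* Fix $j$, the parity of $k$, and a parity class of cubes. The corresponding pieces are pairwise disjoint, because $A_l\cap U_k=\emptyset$ for $l\le k-2$. They form a locally finite family in $X\setminus X_i$. Their union with $E$ is relatively closed in $X\setminus X_{i+1}$.

Assign $a^j_x$ to the points of these pieces and $s_{x,j}$ to the points of $E$. By (8), this assignment is continuous. By (8) and the compactness of the graph of $\mathcal S$, it satisfies (b) at $X_{i+1}$. So it is a branch of level $i+1$.

The restriction of $(D,a)$ to $\{x\in D\mid\operatorname{dist}(x,C_k)\ge\delta_k\ \forall k\}$ is also a branch of level $i+1$. Every other point of $D$ lies in $U_k$ for a largest $k$, and hence in $A_k$. This completes the induction. ■

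**Theorem 4.4 (Criterion Under Strong Convexity).** *Every strongly convex body with SPP has a smooth lift. In particular, suppose that $S=\mathbb R^n\setminus\operatorname{int}K$ for a strongly convex semialgebraic body $K$. Then the following are equivalent:*

(i) *$(P)$ has a differentiable reformulation;*

(ii) *$K$ has a smooth lift;*

(iii) *all normal cones of $K$ are polyhedral.*

*Proof.* Take the nonempty branches of level $q$ from Lemma 4.3. Their domains are compact. Their functions, together with the affine functions, span a finite-dimensional space $V\subseteq C(X)$. Choose a basis $1,z_1,\dots,z_n,y_1,\dots,y_m$ of $V$, and put $e(z):=(z,y(z))$. Identify $a\in V$ with the affine function on $\mathbb R^{n+m}$ whose composition with $e$ is $a$.

For each branch, apply Lemma 2.3 to $e(X)$ and $\mathcal A:=\operatorname{conv}\{a_x\mid x\in D\}$. By (a), a member of $\mathcal A$ that vanishes at $e(z)$ must be $a_z$. The resulting convex function $G$ is therefore differentiable, and hence $C^1$.

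Let $Z$ be defined by these inequalities $G\le0$ and by $|\zeta|^2\le R^2$, where $R>\max_X|e|$. By Lemma 2.3(ii), $Z$ contains $e(X)$, so $\pi(Z)\supseteq K$. No member of any $\mathcal A$ vanishes at two distinct points of $e(X)$. Hence the midpoint of two such points is a Slater point.

Suppose that $(z,y)\in Z$ and $z\notin K$. Write $z=\lambda x$ with $x\in X$ and $\lambda>1$. Lemmas 2.3(i) and 4.3 give $s\in\mathcal S(x)$ with $s(z)\ge0$, whereas $s(z)=1-\lambda<0$. Thus $\pi(Z)=K$, which proves the first assertion.

If $K$ is semialgebraic and (iii) holds, the vertex sets of the polytopes $\mathcal S(x)$ form a semialgebraic family of finite sets. List the vertices lexicographically, repeating the last one if necessary. Theorem 2.1(iii) then gives SPP, so (iii) implies (ii). The remaining implications are Theorems 3.2 and 3.3. ■

## 5 Failure Under Strict Convexity

We make no attempt to optimize constants. Put

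$$d:=93,\qquad D:=44d,\qquad I:=[0,1]^{2d}\times[0,1].$$

Let $\sigma$ be the standard symplectic form on $\mathbb R^{2d}$. For points of the Heisenberg group $\mathbb R^{2d}\times\mathbb R$ and for $v\in\mathbb R^{2d}$, define

$$\omega\big((z,\tau),(z',\tau')\big):=\tau'-\tau-\sigma(z,z'),\qquad(z,\tau)\cdot v:=(z+v,\ \tau+\sigma(z,v)).$$

The map $s\mapsto s\cdot v$ preserves Lebesgue measure. For real $l,l'$, direct calculation gives

$$(s\cdot lv)\cdot l'v=s\cdot(l+l')v,\qquad\omega\big((z,\tau)\cdot v,\ (z,\tau')\big)=\tau'-\tau. \tag{9}$$

We begin with an approximate division lemma.

**Lemma 5.1.** *Let $q$ be a monic quartic whose roots are real and lie in $[-1,2]$. Let $p$ be a polynomial of degree at most $46$ with $|p|\le|q|+\delta$ on $[-2,3]$, where $0<\delta\le1$. Then the polynomial quotient $R$ of $p$ by $q$ satisfies $|R|\le C$ and $|p-qR|\le C\delta^{1/8}$ on $[-2,3]$, with an absolute constant $C$.*

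*Proof.* Write $q=(\theta-\lambda)q_1$ and $p=(\theta-\lambda)p_1+p(\lambda)$. Then $|p(\lambda)|\le\delta$, and $|p_1|\le|q_1|+2\sqrt\delta$ where $|\theta-\lambda|\ge\sqrt\delta$. The coefficients of $p_1$ and $q_1$ are bounded by absolute constants, so $|p_1|\le|q_1|+C\sqrt\delta$ on the whole interval. Repeat this for the other three roots. The successive remainders are $O(\delta)$, $O(\delta^{1/2})$, $O(\delta^{1/4})$ and $O(\delta^{1/8})$. ■

The following lemma is the source of the obstruction. It says that functions from a space of bounded dimension, if dominated by a quartic in $\omega$, can rarely be concentrated near their base points.

**Lemma 5.2 (Rigidity).** *For every $m\ge1$ and $\gamma\in(0,1)$ there is $r_0(m,\gamma)\in(0,\frac14]$ with the following property. Let $r\le r_0$ be a power of $\frac12$, let $0<\varepsilon\le r^2$, and put $q(h):=(h^2-\varepsilon^2)^2$. Let $V$ be a space of bounded Borel functions on $I$, of dimension at most $m$. Let $s\mapsto a_s\in V$ be a Borel map on a Borel set $B\subseteq I$. Suppose that, for all $s=(z,\tau)\in B$,*

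(i) *$0\le a_s(x)\le q(\omega(s,x))+|x-s|^D$ for all $x\in I$;*

(ii) *$a_s(s)\ge\gamma\varepsilon^4$;*

(iii) *$a_s(z,\tau')\le r^9$ whenever $\tau'\in[0,1]$ and $|\tau'-\tau|\le r$.*

*Then $B$ has measure at most $\gamma$.*

*Proof.* All constants $C$, including implicit ones, depend only on $m$. By Auerbach's lemma and (i), we can write $a_s(x)=\langle w(s),y(x)\rangle$ with Borel maps $w,y$ into $\mathbb R^m$ that are bounded by $C$. Extend $w$ by zero outside $B$. We discard the null set $\tau=1$.

For a power $H$ of $\frac12$, let $J_H(\tau)$ be the half-open dyadic interval of length $H$ containing $\tau$. For $s=(z,\tau)\in B$, put

$$M_H(s):=\sup\Big\{\frac{a_s(z,\tau')}{q(\tau'-\tau)}\ \Big|\ \tau'\in J_H(\tau),\ q(\tau'-\tau)\ge H^8\Big\},$$

with $\sup\emptyset=0$. This function is Lebesgue measurable, because projections of Borel sets are. We claim that there is $\kappa=\kappa(m)>0$ such that, for $\varepsilon\le H\le\frac14$,

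$$M_H\ge M_{H/2}-CH^\kappa\quad\text{outside a set of measure at most }CH^\kappa. \tag{10}$$

Assume (10) for the moment. Let $H_0$ be the largest power of $\frac12$ with $H_0^2\le\varepsilon$. Then $\varepsilon\le H_0\le r$. Taking $\tau'=\tau$ and using (ii), we get $M_{H_0}\ge\gamma$. Summing (10) over the dyadic scales $H_0<H\le r$ gives $M_r\ge\gamma-Cr^\kappa$ outside a set of measure $Cr^\kappa$. On the other hand, $M_r\le r$ by (iii). For small $r_0$, this proves the lemma.

To prove (10), put

$$\rho:=H^{1/d},\qquad N:=\lfloor H^{-\kappa}\rfloor,\qquad\eta:=N^{-95},\qquad\kappa:=\frac1{2\cdot95\cdot94\,m}.$$

In particular, $\eta^{-94m}\le H^{-1/2}$. Tile $\mathbb R^{2d}$ by cubes $Q$ of side $\rho$, and let $Q^*$ be the concentric cube of side $3\rho$. For $z\in Q$, define the positive semidefinite matrix

$$A(z,\tau):=\rho^{-2d}\int_{Q^*}(ww^\top)\big(z',\tau+\sigma(z,z')\big)\,dz'.$$

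The point at which $ww^\top$ is evaluated is $(z,\tau)\cdot(z'-z)$.

*Step 1: most vectors $w(s)$ are controlled by $A(s)$.* Let $|v|_\infty\le\rho/N$. Call $s$ *good for $v$* if

$$w(s)=\sum_{0<|l|<N}\lambda_l\,w(s\cdot lv)\qquad\text{for some }|\lambda_l|\le1.$$

Among the vectors $w(s\cdot lv)$, $0\le l<N$, choose a basis of their span of maximal volume. By Cramer's rule and (9), all points $s\cdot lv$ not used for this basis are good. So at most $m$ of these $N$ points are bad.

Bad points lie in $I$. Integrating the count over $s$ shows that they form a set of measure at most $C/N$. By Fubini's theorem, every $s$ outside a set of measure $C/N$ is good for at least half of the vectors $v$.

For such $s$ and any $\xi\in\mathbb R^m$, average the inequality

$$\langle w(s),\xi\rangle^2\le2N\sum_{0<|l|<N}\langle w(s\cdot lv),\xi\rangle^2$$

over those $v$. The average of each summand is at most $CN^{2d}\xi^\top A(s)\xi$. Hence

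$$w(s)w(s)^\top\preceq CN^{2d+2}A(s). \tag{11}$$

*Step 2: $A$ is smooth in $\tau$ for most $z$.* This is a version of the classical $L^2$ smoothing of the Radon transform; compare [14]. Let $f$ be an entry of $ww^\top$, and let $A_f$ be the corresponding entry of $A$. Taking Fourier transforms in $\tau$, we have for $z\in Q$

$$\widehat{A_f}(z,\lambda)=\rho^{-2d}\int_{Q^*}\widehat f(z',\lambda)\,e^{i\lambda\sigma(z,z')}\,dz'.$$

Plancherel's theorem in $\mathbb R^{2d}$ gives

$$|\lambda|^{2d}\int_Q|\widehat{A_f}(z,\lambda)|^2dz\le C\rho^{-4d}\int_{Q^*}|\widehat f(z',\lambda)|^2dz'.$$

Sum over $Q$ and integrate in $\lambda$. Since $A$ is also uniformly bounded and supported in a fixed compact set,

$$\int\|A(z,\cdot)\|^2_{W^{d,2}(\mathbb R)}\,dz\le C\rho^{-4d}=CH^{-4}.$$

By Sobolev's embedding and Chebyshev's inequality, the following holds for all $z$ outside a set of measure $CH^4$. After modification on a null set, $A(z,\cdot)$ is $C^{92}$, and its $92$nd derivative has operator norm at most $H^{-4}$. We discard the other $z$ and the modified points.

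*Step 3: polynomial factorization.* Fix a remaining $z\in[0,1]^{2d}$ and a dyadic interval $J=[\tau_0,\tau_0+H)\subseteq[0,1]$. Add $H^{-4}(\tau-\tau_0)^{92}\,\mathrm{Id}$ to the Taylor polynomial of $A(z,\cdot)$ of degree $91$ at $\tau_0$. The result dominates $A(z,\cdot)$ on $\mathbb R$. By Theorem 2.1(ii), it equals $P^\top P$ for a $2m\times m$ matrix polynomial $P$ of degree at most $46$. Thus

$$A(z,\tau)\preceq P(\tau)^\top P(\tau)\preceq A(z,\tau)+CH^{88}\,\mathrm{Id}\qquad(|\tau-\tau_0|\le3H). \tag{12}$$

Let $\tau'\in J$, $y':=y(z,\tau')$ and $|\tau-\tau_0|\le3H$. The points averaged in $A(z,\tau)$ lie within distance $C\rho$ of $(z,\tau')$. By (i) and (9),

$$y'^\top A(z,\tau)\,y'\le C\big(q(\tau'-\tau)+\rho^D\big)^2.$$

This inequality passes to the modified $A$ by continuity. Since $\rho^D=H^{44}$, (12) yields

$$|P(\tau)y'|\le C\big(q(\tau'-\tau)+H^{44}\big).$$

Substitute $\tau=\tau_0+H\theta$, divide by $CH^4$, and apply Lemma 5.1 to each component with $\delta=H^{40}$. We obtain polynomials $R_{\tau'}:\mathbb R\to\mathbb R^{2m}$ of degree at most $46$ with

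$$P(\tau)\,y(z,\tau')=q(\tau'-\tau)R_{\tau'}(\tau)+O(H^9),\qquad|R_{\tau'}(\tau)|\le C\qquad(\tau,\tau'\in J).$$

Suppose that $s=(z,\tau)\in B$, with $\tau\in J$, satisfies (11). By (12), we can write $w(s)=P(\tau)^\top\alpha$ with $|\alpha|\le CN^{94}$. Therefore, whenever $\tau'\in J$ and $q(\tau'-\tau)\ge(H/2)^8$,

$$\frac{a_s(z,\tau')}{q(\tau'-\tau)}=\langle\alpha,R_{\tau'}(\tau)\rangle+O(N^{94}H). \tag{13}$$

*Step 4: passage to the next scale.* The polynomials $R_{\tau'}$ lie in a bounded subset of a space of dimension $94m$, normed by the supremum on $J$. We can therefore choose at most $C\eta^{-94m}\le CH^{-1/2}$ representatives $\tau''\in J$ such that every $R_{\tau'}$ is within $\eta$ of some $R_{\tau''}$.

If $q(h)<H^8$, then $h$ is within $H^2$ of $\varepsilon$ or of $-\varepsilon$. Hence, for all $\tau\in J$ outside a subset of relative measure $CH^{1/2}$, every representative satisfies $q(\tau''-\tau)\ge H^8$.

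For such $\tau$, replace any $\tau'$ admitted in $M_{H/2}(s)$ by its representative, which is admitted in $M_H(s)$. If (11) holds, then by (13) the ratio decreases by at most

$$CN^{94}(\eta+H)\le CH^\kappa.$$

The exceptional sets contribute measure at most $C(N^{-1}+H^4+H^{1/2})\le CH^\kappa$. This proves (10). ■

We now build a body whose smooth lifts would violate Lemma 5.2. It is defined through nonnegative polynomials with a feature at a small scale $\varepsilon$. Rescaled nonnegative polynomials also underlie Scheiderer's algebraic obstruction [16].

**Theorem 5.3 (Failure Under Strict Convexity).** *For some $n$, there is a strictly convex semialgebraic body $K\subseteq\mathbb R^n$ such that every normal cone of $K$ is generated by at most two vectors and $K$ has no smooth lift. The set $\mathbb R^n\setminus\operatorname{int}K$ is the feasible set of a problem $(P)$ with convex semialgebraic constraint data that satisfies CCQ everywhere and has no differentiable reformulation.*

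*Proof.* *Step 1: the polynomials.* For $s=(s_1,s_2)$ and $x=(x_1,x_2)$ in $I^2$, write $\omega_i:=\omega(s_i,x_i)$. For $\mu,\varepsilon\in[0,1]$, define

$$u_{s,\mu,\varepsilon}(x):=(\omega_1^2+\mu\omega_2^2-\varepsilon^2)^2+2(1-\mu)\,\omega_1^2\omega_2^2+|x-s|^D.$$

This is a nonnegative polynomial of degree $D$ in $x$. It vanishes exactly when $x=s$ and $\varepsilon=0$. Moreover,

$$u_{s,\mu,0}=u_{s,0,0}+\mu^2\omega_2^4. \tag{14}$$

Let $e(x)\in\mathbb R^n$ list all nonconstant monomials of degree at most $D$. Identify a polynomial $u$ of degree at most $D$ with the affine function on $\mathbb R^n$ whose composition with $e$ is $u$.

Let $\mathcal A$ be the convex hull of all $u_{s,\mu,\varepsilon}$. By (14), the members of $\mathcal A$ that vanish at $e(s)$ form a segment. They vanish nowhere else on $e(I^2)$. Apply Lemma 2.3 to $e(I^2)$ and $\mathcal A$. The resulting function $G$ is semialgebraic, and each $\partial G(\xi)$ is a point or a segment. On $K_0:=\operatorname{conv}e(I^2)$ we have $G\le0$, and $G<0$ at every proper convex combination of distinct points of $e(I^2)$.

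*Step 2: the body.* Choose an open ball $O$ such that $G+\operatorname{dist}(\cdot,K_0)^2>0$ outside $O$. Let $\psi(\xi):=R-|\xi|^2$, with $R$ so large that $\psi>\max\{G,0\}$ on $\overline O$. Put

$$\Phi:=\Lambda(G,\psi)+\operatorname{dist}(\cdot,K_0)^2,\qquad K:=\{\xi\in\overline O\mid\Phi(\xi)\le0\}.$$

The convex function $\Lambda(G,\psi)$ is at least $G$ and has the same sign as $G$. Hence $K\subseteq O$ is a semialgebraic convex body, $\Phi$ is negative somewhere, and

$$e(I^2)\subseteq K\subseteq\{\xi\mid u(\xi)\ge0\ \ \forall u\in\mathcal A\}. \tag{15}$$

At a boundary point $\xi$, the normal cone is generated by $\partial\Phi(\xi)$. By the chain rule, this set is an affine image of $\partial G(\xi)$. So two generators suffice.

Suppose that $\operatorname{bd}K$ contains an open segment. Both convex summands of $\Phi$ are affine on it, so $G=0$ on it by (1). Since $\Phi=0$ there, the segment lies in $K_0\cap\{G=0\}$. By Step 1, this set equals $e(I^2)$ and contains no segment. Thus $K$ is strictly convex.

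*Step 3: decompositions from a lift.* Suppose that $Z=\{h_t\le0,\ t\in T\}$ is a smooth lift of $K$, where $0\notin T$. Taking lexicographic minima in the fibers gives a Borel map $\zeta:I^2\to Z$ with $\pi\circ\zeta=e$. Let $V$ be spanned by $1$ and the components of $\zeta$, and let $m':=\dim V$.

For $u=u_{s,\mu,\varepsilon}$, minimize $u\circ\pi$ over $Z$. By (15), the minimum value $a_0$ satisfies $0\le a_0\le u(s)=\varepsilon^4$. By compactness and the Slater condition, the KKT pairs $(\zeta^*,\beta)$ form nonempty, uniformly bounded sets, with closed graph in $(s,\mu,\varepsilon)$. Select a pair in a Borel way, again lexicographically.

Let $\hat h_t$ be the linearization of $h_t$ at $\zeta^*$. The KKT conditions say that $u\circ\pi+\sum_t\beta_t\hat h_t$ is the constant $a_0$. Since $\hat h_t\le h_t\le0$ on $Z$, we obtain on $I^2$

$$u_{s,\mu,\varepsilon}=a_0+\sum_{t\in T}a_t,\qquad a_t:=-\beta_t\,\hat h_t\circ\zeta\in V,\qquad a_t\ge0. \tag{16}$$

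*Step 4: limits of the summands.* Fix $s$. By strict convexity, for $\varepsilon=0$ the set of minimizers is $\Sigma_s:=Z\cap\pi^{-1}(e(s))$, whatever the value of $\mu$. Let $T_s$ consist of those $t\in T$ for which some multiplier associated with $u_{s,0,0}$ has $\beta_t>0$. The closed graph property and the bound on $a_0$ give

$$\|a_t\|\to0\quad\text{as }(\mu,\varepsilon)\to(0,0),\qquad t\in(T\cup\{0\})\setminus T_s. \tag{17}$$

If $t\in T_s$, then $h_t=0$ on the convex set $\Sigma_s$. Its linearization at one point of $\Sigma_s$ is therefore an affine minorant that touches $h_t$ on all of $\Sigma_s$. By differentiability, all these linearizations coincide. Denote the common one by $\hat h_t^s$.

Applying (16) to $u_{s,0,0}$ with a multiplier having $\beta_t>0$ shows that $-\hat h_t^s\circ\zeta$ is at most a constant times $u_{s,0,0}$. The multipliers are uniformly bounded and $\nabla h_t$ is continuous. Hence there is a constant $C_s$ such that, for each fixed $\mu$,

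$$a_t\le C_su_{s,0,0}+o(1)\quad\text{uniformly on }I^2\text{ as }\varepsilon\to0,\qquad t\in T_s. \tag{18}$$

*Step 5: choice of parameters.* Put $\gamma:=1/(4(|T|+1))$, and fix a dyadic $r_1\le r_0(m',\gamma)$. Outer measure is continuous along increasing sequences of sets. Using (17) and (18), we can therefore choose, in this order, $\mu\in(0,1]$, a dyadic $r_2\le r_0(m',\gamma\mu^2)$, and

$$0<\varepsilon\le\min\{\mu,\ r_1^2,\ \sqrt\mu\,r_2^2\}$$

with the following property. For all $s$ in a set of outer measure greater than $\frac12$, each $t\in T\cup\{0\}$ satisfies at least one of

$$\text{(I)}\quad\|a_t\|\le r_1^9,\qquad\qquad\text{(II)}\quad a_t\le u_{s,0,0}/r_2+r_2^{10}\ \text{ on }I^2.$$

Let $B_t^{\mathrm I}$ and $B_t^{\mathrm{II}}$ be the Borel sets of those $s$ for which $a_t(s)\ge\gamma\varepsilon^4$ and, respectively, (I) or (II) holds. By (16), the numbers $a_t(s)$, $t\in T\cup\{0\}$, sum to $\varepsilon^4$. So the union of these sets has measure greater than $\frac12$.

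*Step 6: the contradiction.* Fix $s_2$ and restrict all functions to $I\times\{s_2\}$. There

$$0\le a_t\le(\omega_1^2-\varepsilon^2)^2+|x_1-s_1|^D.$$

Lemma 5.2, with $r=r_1$, shows that the corresponding section of $B_t^{\mathrm I}$ has measure at most $\gamma$.

Next fix $s_1$, restrict to $\{s_1\}\times I$, and put $\varepsilon':=\varepsilon/\sqrt\mu\le r_2^2$. There

$$0\le a_t\le(\omega_2^2-\varepsilon'^2)^2+|x_2-s_2|^D,\qquad u_{s,0,0}=|x_2-s_2|^D.$$

For $s\in B_t^{\mathrm{II}}$ we have $a_t(s)\ge\gamma\mu^2\varepsilon'^4$. We also have $a_t\le r_2^{D-1}+r_2^{10}\le r_2^9$ when $|x_2-s_2|\le r_2$. Lemma 5.2, with $\gamma\mu^2$, $r_2$ and $\varepsilon'$, shows that the section of $B_t^{\mathrm{II}}$ has measure at most $\gamma$.

By Fubini's theorem, the union of all these sets has measure at most $2(|T|+1)\gamma=\frac12$. This contradicts Step 5, so $K$ has no smooth lift.

Finally, translate $K$ so that $0\in\operatorname{int}K$, and let $j_K$ be its gauge. Take $y\in\mathbb R$, $g(x,y):=j_K(x)-1$ and $h_1(x,y):=y^2-1$. Then $S=\mathbb R^n\setminus\operatorname{int}K$. We have $\Omega(x)=\partial j_K(x)$ on $\operatorname{bd}K$, and $\Omega(x)=\emptyset$ elsewhere in $S$. Thus CCQ holds with the vector $x$, and Theorem 3.2 completes the proof. ■

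Our results do not characterize smooth lifts of arbitrary convex bodies, and they do not identify the least dimension in Theorem 5.3. The lifts in Theorem 4.4 are only asserted to have $C^1$ data. We close with an example in which that theorem applies and auxiliary variables are indispensable.

**Example 5.4.** Let $S=\mathbb R^3\setminus\operatorname{int}K$, where

$$K:=\Big\{x\in\mathbb R^3\ \Big|\ \sqrt{x_1^2+x_2^4+x_3^4}+|x|^2\le x_3\Big\}.$$

This body is semialgebraic and strongly convex. Its only nonsmooth boundary point is $0$, where the normal cone is generated by $(1,0,-1)$ and $(-1,0,-1)$. By Theorem 4.4, every problem $(P)$ with this feasible set has a differentiable reformulation.

However, $K$ has no smooth lift with $m=0$. For such a lift, the unit normals at boundary points $x\ne0$ would accumulate, as $x\to0$, only at the finitely many normalized active gradients. The point $0$ has arbitrarily small connected punctured neighborhoods in $\operatorname{bd}K$, so these normals would converge. Along $x_2=0$ they have the two limits $(\pm1,0,-1)/\sqrt2$, a contradiction.

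If the square root is replaced by $\sqrt{x_1^2+x_2^2}$, the normal cone at $0$ becomes circular. By Theorems 3.2 and 3.3, no differentiable reformulation then exists.
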